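# Minimax estimation of the diffusion coefficient on a fixed interval from few S.D.E. paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ independent copies of a diffusion process, all started at the same point, be observed at $n$ equidistant times of $[0,1]$. We ask how many paths are needed to estimate $\sigma^2$ in mean square on an interval fixed in advance, without conditioning on the paths visiting it. Over a Hölder class, no bounded number is enough. Over entire functions of order $1/\beta$, the minimax risk is $n^{-2\beta/(2\beta+1)}$ times a second-order factor, which tends to zero or to infinity according as $N$ is above or below an explicit number $N_*$. Over analytic functions, a polynomial rate requires $N$ to be at least of order $\log n$. We find the exact exponent for every $N=o(\log n)$ and, without drift, for $N\sim\lambda\log n$. The exponents for $N=o(\log n)$ are obtained in every dimension $d$, and depend on it only through $\min(d,2)$. All the rates are attained by ridge estimators.

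## 1 Introduction

Let $X=(X_t)_{t\in[0,1]}$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0, \tag{1}$$
where $W$ is a standard Brownian motion in $\mathbb R^d$ and both coefficients are unknown. The scalar case $d=1$ is our main concern. We observe $N$ independent copies of $X$ at the times $k/n$ and estimate $a=\sigma\sigma^\top$ on $I=[-A,A]^d$.

A few paths need not cover $I$, however finely they are sampled. The usual remedy is to condition on the event that they do. Ella-Mintsa (2024) proposes to dispense with this conditioning, and studies the plain mean squared error along a new path, both for $N=1$ and for $N$ proportional to $n$. This is the relevant criterion when the fitted model is used for prediction. It raises a question about the regimes in between: how many paths does this criterion require, and what is its minimax value when there are few?

**Related works.** Estimation of a space-dependent diffusion coefficient from one path goes back to Florens-Zmirou (1993). Hoffmann (1999) obtains the minimax squared rate $n^{-2s/(2s+1)}$ for smoothness $s$, on the event that the local time is bounded from below. Chorowski (2018) uses the same event in his high-frequency analysis.

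Ella-Mintsa (2024) states this rate for ridge estimators without conditioning, and Ella-Mintsa (2025) adds lower bounds. We show in Section 3 that the unconditional $L^2$ upper bound cannot hold for a single path. Ribordy (2026) finds minimax rates for $d\ge2$ when $N$ is a power of $n$.

With few paths, one has to extrapolate. Extrapolation of analytic and entire functions from noisy data is studied by Ibragimov (2000), Demanet and Townsend (2019), and Batenkov, Demanet and Mhaskar (2019). Constrained least squares for such problems goes back to Miller (1970). In these works the observation window is given. Here it is random, and the risk comes from rare windows that shrink with $n$. To our knowledge, the resulting rates are new.

**Main contribution.**

1. For $d=1$, fixed $N$ and entire coefficients, we compute the minimax risk to second order. This gives the number of paths at which the rate $n^{-2\beta/(2\beta+1)}$ becomes attainable.
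2. For every $d$ and every $N=o(\log n)$, we find the exact exponent of the minimax risk over entire classes and over analytic classes.
3. For driftless scalar diffusions with analytic coefficient and $N\sim\lambda\log n$, we give a variational formula for the exponent. It identifies the value of $\lambda$ from which the risk is $n^{-1+o(1)}$.
4. Over entire classes, a penalized estimator attains the exponent without knowing $\beta$.

The table summarizes the minimax risks. Here $D=\min(d,2)$, and $\kappa<1$ is a conformal invariant defined in Section 2.2.

| Class | $N$ fixed | $N=(\log n)^{\gamma+o(1)}$, $0<\gamma<1$ |
|---|---|---|
| Hölder ($d=1$) | does not tend to $0$ | at least $e^{-O(N)}$ |
| Analytic | $\kappa^{(\frac2D+o(1))\frac{\log n}{\log\log n}}$ | $\kappa^{(\frac{2}{D(1-\gamma)}+o(1))\frac{\log n}{\log\log n}}$ |
| Entire of order $1/\beta$ | $n^{-\frac{2\beta}{2\beta+D}+o(1)}$ | $n^{-\frac{2\beta}{2\beta+D(1-\gamma)}+o(1)}$ |

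**Outline of the paper.** Section 2 introduces the classes and the estimators. Sections 3 and 4 treat a fixed and a growing number of paths, and Section 5 treats adaptation. Section 6 concludes. The theorems are proved in Section 7, and four technical lemmas in the appendix.

## 2 Framework and assumptions

Fix $L_0>0$ and $0<\sigma_0<\sigma_1$.

**Assumption 2.1.**

1. The functions $b$ and $\sigma$ are $L_0$-Lipschitz on $\mathbb R^d$, and $|b(0)|\le L_0$.
2. For all $x$, $\sigma_0^2\,\mathrm{Id}\le a(x)\le\sigma_1^2\,\mathrm{Id}$.

### 2.1 Definitions and notations

On $\mathbb R^d$, $|\cdot|$ is the maximum norm and $\|\cdot\|_{\rm op}$ is the associated operator norm. For a multi-index, $|\alpha|=\sum_i\alpha_i$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(I)$ and $L^\infty(I)$, and set
$$\|f\|_{n,N}^2=\frac1{Nn}\sum_{j=1}^N\sum_{k=0}^{n-1}(f^2\mathbf 1_I)(X^j_{k/n}).$$

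Given a class $\Sigma$ of functions on $I$, call $(b,\sigma)$ *admissible* if Assumption 2.1 holds and every entry of $a_{|I}$ belongs to $\Sigma$. As in Ella-Mintsa (2024), the additional smoothness is imposed on $I$ only. The minimax risk is
$$\mathcal R_{N,n}=\inf_{\widehat a}\ \sup_{(b,\sigma)\text{ admissible}}\mathbb E\|\widehat a-a\|^2 .$$

Our upper bounds are proved for the loss $\|\cdot\|_\infty^2$, and our lower bounds for $\|\cdot\|^2$. For $d=1$ they therefore also apply to the error along a new path, $\|f\|_n^2=\mathbb E\|f\|_{n,1}^2$, which lies between multiples of these two losses.

### 2.2 Spaces of approximation

We use two bases of the form
$$\phi_\alpha(x)=w_{|\alpha|}\prod_{i=1}^d\psi(x_i)^{\alpha_i},\qquad\alpha\in\mathbb N^d .$$
In both cases we set $\kappa=\max_{[-A,A]}|\psi|$ and, for a fixed $R>\sigma_0^2$,
$$\Sigma=\Big\{\sum_\alpha c_\alpha\phi_\alpha:\ c_\alpha\in\mathbb R,\ \sum_\alpha c_\alpha^2\le R^2\Big\}.$$

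**[E] Entire functions.** Take $\psi(x)=x$ and $w_k=\tau^k/(k!)^\beta$, with $\beta,\tau>0$. Then $\kappa=A$, and $\Sigma$ is a ball of entire functions of order at most $1/\beta$. The case $\beta=1$ corresponds to exponential type.

**[A] Analytic functions.** Let $\Omega\subsetneq\mathbb C$ be a simply connected domain that contains $[-A,A]$ and is symmetric about the real axis. Let $\psi$ map $\Omega$ conformally onto the unit disc, with $\psi(0)=0$ and $\psi'(0)>0$, and take $w_k=1$. Then $\psi$ is real and increasing on $[-A,A]$, and $\kappa<1$. For $d=1$, $\Sigma$ is a ball of the Hardy space of $\Omega$. For the strip $|\mathrm{Im}\,z|<y_0$, one has $\kappa=\tanh(\pi A/(4y_0))$.

### 2.3 Ridge estimators

Let $p=\lceil\log^2n\rceil$ and $L=\log n$, and let $m$ be the number of multi-indices with $|\alpha|\le p$. Set
$$\mathcal S_{m,L}=\Big\{\sum_{|\alpha|\le p}c_\alpha\phi_\alpha:\ \sum c_\alpha^2\le mL\Big\}.$$
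The entries of $a$ are estimated separately. For a given entry, let $U_k^j$ be the corresponding entry of $n(X^j_{(k+1)/n}-X^j_{k/n})(X^j_{(k+1)/n}-X^j_{k/n})^\top$, and define
$$\widehat a\in\arg\min_{g\in\mathcal S_{m,L}}\gamma_{n,N}(g),\qquad
\gamma_{n,N}(g)=\frac1{Nn}\sum_{j,k}\big(U_k^j-g(X^j_{k/n})\big)^2\mathbf 1_I(X^j_{k/n}). \tag{2}$$
This is the ridge estimator of Ella-Mintsa (2024) in a different basis.

## 3 Estimation of the diffusion coefficient from a fixed number of paths

In this section $d=1$.

### 3.1 Hölder coefficients

**Proposition 3.1.** *Let $\Sigma$ be a Hölder ball of any order, with the constant $\sigma_0^2$ in its interior. There is $c>0$ such that $\mathcal R_{N,n}\ge ce^{-N/c}$ for all large $n$ and all $N\le c\log n$.*

The proof uses $b=0$ and two fixed smooth coefficients. Hence the single-path bound for $\|\cdot\|_n$ in Theorem 3.2 and Corollary 3.3 of Ella-Mintsa (2024) cannot hold as stated. In its proof, the inequality $\mathbb E\int_0^1f^2(X_t)dt\ge c\|f\|^2$, valid for deterministic $f$, is applied to functions that depend on the path. Proposition 3.1 does not contradict the in-sample rates of that paper, or its rates for $N\propto n$.

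### 3.2 Entire coefficients

Set
$$\theta=\frac{2\beta}{2\beta+1},\qquad k_n=\frac{\log n}{(2\beta+1)\log\log n},\qquad
N_*=\frac{32\,\theta}{\pi^2}\Big(\frac A{\sigma_0}\Big)^2(A\tau)^{1/\beta}.$$

**Theorem 3.2.** *Consider the class* [E] *with $N$ fixed. As $n\to\infty$,*
$$\mathcal R_{N,n}=n^{-\theta}\Big(\frac{N_*}N+o(1)\Big)^{\theta k_n},$$
*and the estimator (2) attains this risk.*

**Corollary 3.3.** *The ratio $\mathcal R_{N,n}/n^{-2\beta/(2\beta+1)}$ tends to $0$ if $N>N_*$, and to $\infty$ if $N<N_*$.*

For instance, $\beta=\tau=A=\sigma_0=1$ gives $N_*=64/(3\pi^2)\approx2.16$. Three paths then achieve the rate $n^{-2/3}$, and two do not.

The exponent has the classical form for a new reason, which we describe informally. The paths cover an interval of length only $\rho$ with probability about $e^{-c/\rho^2}$. In that case the $k$-th Taylor coefficient of $a$ is estimated with variance about $(4/\rho)^{2k}/n$. Averaging over $\rho$ gives $k!/n$, up to a geometric factor, while the squared bias is about $(k!)^{-2\beta}$. So $k!$ plays the role usually played by the dimension.

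## 4 Estimation of the diffusion coefficient from a growing number of paths

### 4.1 Fewer than $\log n$ paths, in any dimension

Set $D=\min(d,2)$ and $\ell_n=\log\big((\log n)/N\big)$.

**Theorem 4.1.** *Let $d\ge1$ and $1\le N=o(\log n)$. Then*
$$\text{for [E]:}\quad-\log\mathcal R_{N,n}\sim\frac{2\beta}{2\beta+D\ell_n/\log\log n}\,\log n,$$
$$\text{for [A]:}\quad-\log\mathcal R_{N,n}\sim\frac{2\log(1/\kappa)}{D\,\ell_n}\,\log n .$$
*The estimator (2) attains both rates.*

In particular, no estimator has a polynomial rate over an analytic class when $N=o(\log n)$.

The value of $D$ reflects the least favourable paths. On the line, they stay within distance $r$ of the origin, which has probability about $e^{-c/r^2}$. For $d\ge2$, they leave $I$ quickly while staying within distance $r$ of a hyperplane, which has probability about $e^{-c/r}$. The upper bound shows that nothing worse happens in higher dimension.

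### 4.2 The critical regime

Let $d=1$ and consider the class [A]. For $u,v\in(0,\infty]$, set
$$H(u,v)=-\log\mathbb P\big(-u<\sigma_0W_t<v\ \text{ for all }t\le1\big),\qquad J_{u,v}=[-u,v]\cap I .$$
Let $\omega_{u,v}(z)$ be the harmonic measure of $J_{u,v}$ in $\Omega\setminus J_{u,v}$ seen from $z$, extended by $1$ on $J_{u,v}$. Set $\omega(u,v)=\min_I\omega_{u,v}$ and $\mathcal U=((0,A)\cup\{\infty\})^2$.

**Theorem 4.2.** *Restrict the admissible pairs to $b=0$, and let $N/\log n\to\lambda\in(0,\infty)$. Then*
$$\mathcal R_{N,n}=n^{-e(\lambda)+o(1)},\qquad e(\lambda)=\inf_{(u,v)\in\mathcal U}\{\lambda H(u,v)+\omega(u,v)\},$$
*and the estimator (2) attains this rate.*

The pair $(\infty,\infty)$ contributes the value $1$. Hence the risk is $n^{-1+o(1)}$ if and only if
$$\lambda\ \ge\ \lambda_*=\sup_{\mathcal U\setminus\{(\infty,\infty)\}}\frac{1-\omega(u,v)}{H(u,v)}\in(0,\infty).$$

## 5 Adaptive estimation of the diffusion coefficient

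Fix $\beta_0>0$, and let $\beta_j=\beta_0+j/\log\log n$ for $0\le j\le j_{\max}=\lceil(\log\log n)^2\rceil$. Let $\widehat a_j$ be the estimator (2) for the basis [E] with parameters $(\beta,\tau)=(\beta_j,1)$. For each entry, select
$$\widehat\jmath\in\arg\min_j\big\{\gamma_{n,N}(\widehat a_j)+2(j_{\max}-j)v_n\big\},\qquad v_n=\frac{m\log^4n}n .$$

**Theorem 5.1.** *Let $d\ge1$ and $N=o(\log n)$. For all $\beta>\beta_0$, $\tau>0$ and $R>\sigma_0^2$, the estimator $\widehat a_{\widehat\jmath}$ attains the rate of Theorem 4.1 over the class* [E].

## 6 Conclusion

Without conditioning, $N$ and $n$ play different roles. The sampling frequency determines the accuracy along the paths, while the number of paths determines how unlikely it is that they explore too little. For entire coefficients, a finite and explicit number of paths yields the rate $n^{-2\beta/(2\beta+1)}$. For analytic or Hölder coefficients, any polynomial rate needs at least of order $\log n$ paths.

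The second-order term is obtained only for $d=1$, and the critical regime only for $d=1$ and $b=0$. For $d\ge2$, our lower bounds use the fact that $a$ is unconstrained outside $I$, so a global smoothness assumption could change the exponents.

## 7 Proofs

Throughout, $n$ is large and $N\le\log^2n$. Constants $c,C$ and $o(1)$ terms are uniform over admissible pairs. The symbol $\Pi_n$ denotes a deterministic factor bounded by a fixed power of $\log n$. All of these may change from line to line.

### 7.1 Technical results

For a real polynomial $F$ on $\mathbb R^d$, write $F(y+z)=\sum_\alpha F_\alpha(y)z^\alpha$ and
$$t_j(y)=t_j^F(y)=\sum_{|\alpha|=j}|F_\alpha(y)|,\qquad\|F\|_{y,r}=\sum_jt_j(y)r^j,\qquad\mu(y,r)=\max_jt_j(y)r^j .$$
The binomial theorem gives $\|F\|_{y',r'}\le\|F\|_{y,r}$ whenever $|y-y'|+r'\le r$. For real $k\ge0$, we say that $F$ has *index at most $k$ at $(y,r)$* if the maximum defining $\mu(y,r)$ is attained at some $j\le k$.

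In the upper bounds we fix one entry of $a$, still denoted by $a$. Let $h\in\mathcal S_{m,L}$ be its expansion truncated at degree $p$. Since $w_l\kappa^l$ decays at least geometrically, $\|h-a\|_\infty\le1/n$.

**Lemma 7.1.** *Let $h\in\mathcal S_{m,L}$ be deterministic with $\|h-a\|_\infty\le1/n$. There is an event $\Xi_n$ of probability at least $1-Cn^{-2}$ on which:*

1. *$|X_t^j-X_s^j|\le|t-s|^{1/3}\log n$ for all $j,s,t$;*
2. *$\gamma_{n,N}(g)-\gamma_{n,N}(h)\ge\frac12\|g-h\|_{n,N}^2-v_n$ for all $g\in\mathcal S_{m,L}$.*

Write $\widehat a-h=F\circ\psi$ on $I$, where $\psi$ acts coordinatewise and $F$ is a polynomial of degree at most $p$. The upper bounds use only two properties of the estimator:
$$\|\widehat a-h\|_{n,N}^2\le\Pi_n/n\ \text{ on }\Xi_n,\qquad t_l(0)\le\Pi_nw_l\ \text{ for all }l. \tag{3}$$
The first follows from Lemma 7.1, and the second from the ridge constraint.

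Fix a small $\eta>0$ and put $\kappa'=\kappa+2\eta$, with $\kappa'<1$ in case [A]. Since $w_{k+l}\le w_kw_l$,
$$\sum_{l\ge k}t_l(0)\kappa'^{\,l}\le\Pi_nw_k\kappa'^{\,k}. \tag{4}$$
In particular $\|\widehat a-a\|_\infty\le\Pi_n$ always holds. Events of probability $O(n^{-2})$ are therefore negligible in all our risk bounds.

Suppose next that a path visits $x$, and that $|f|\ge u$ on a cube contained in $I$ with centre $x$ and radius $\delta\in[n^{-1/4},1]$. On $\Xi_n$, the path stays in this cube during a time interval of length $(\delta/\log n)^3$, which is much longer than $1/n$. Hence
$$\|f\|_{n,N}^2\ge u^2\delta^3/\Pi_n. \tag{5}$$

**Lemma 7.2.** *Let $d=1$, and let $J$ be the interval of points of $I$ visited by at least one path. Suppose that $\Xi_n$ holds and that $1/\log n\le\rho\le\min(\eta,|\psi(J)|)$, where $|\psi(J)|$ is the length of $\psi(J)$. Then $\sup_J|\widehat a-h|\le\Pi_nn^{-1/2}$ and, for all integers $1\le k\le\log n$,*
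$$\|\widehat a-h\|_\infty\le\Pi_n\,\kappa'^{\,k}\big(n^{-1/2}(4/\rho)^k+w_k\big). \tag{6}$$

*Proof.* By Markov's inequality for polynomials, $|F|$ is at least half of its maximum over $\psi(J)$ on a subinterval of length $|\psi(J)|/(4p^2)$. The preimage of this subinterval has length at least $1/\Pi_n$, and its centre is visited. The first claim follows from (3) and (5).

Choose an interval of length $\rho$ in $\psi(J)$ that contains $0$. Let $P$ be the polynomial of degree less than $k$ interpolating $F$ at the $k$ Chebyshev nodes $y_i$ of this interval. The Lebesgue constant is $O(1+\log k)$, so $|P|\le\Pi_nn^{-1/2}$ there. Chebyshev's growth inequality then gives $|P|\le\Pi_nn^{-1/2}(4\kappa'/\rho)^k$ on $[-\kappa,\kappa]$.

The difference $F-P$ is the interpolation error of $F_{\ge k}$, the sum of the terms of $F$ of degree at least $k$. Hermite's formula reads
$$(F-P)(y)=\frac1{2\pi \mathrm i}\oint_{|z|=\kappa'}\frac{F_{\ge k}(z)}{z-y}\prod_{i=1}^k\frac{y-y_i}{z-y_i}\,dz .$$
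For $|y|\le\kappa$, each factor of the product has modulus at most $1$, because $|y_i|\le\eta$. Now apply (4). ∎

We use the classical estimate $\log\mathbb P(\sup_{t\le1}|W_t|\le r)\sim-\pi^2/(8r^2)$ as $r\to0$, for scalar $W$, and the following counterpart.

**Lemma 7.3.** *Let $d=1$. Uniformly under Assumption 2.1, as $\rho\to0$,*
$$\mathbb P\big(\max X-\min X\le\rho\big)\le\exp\Big(-(1-o(1))\frac{\pi^2\sigma_0^2}{2\rho^2}\Big).$$

For $d\ge2$ the path contains no open set, and we need a substitute for Lemma 7.2. Extend $\psi$ from $[-A,A]$ to a $C^2$ diffeomorphism of $\mathbb R$ with $\psi'$, $1/\psi'$ and $\psi''$ bounded. Set $Y=\psi(X)$.

**Lemma 7.4.** *There is $C_0\ge1$ such that the following holds for all $0<r\le\eta\le1$. With probability at least $1-2^{-\lfloor\eta/r\rfloor}$, there is a point $y$ with $|y|\le\eta/4$ that has this property: for every $k\ge0$ and every polynomial $F$ of index at most $k$ at $(y,r)$, some $t\le1$ satisfies*
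$$|Y_t-y|\le r/4\qquad\text{and}\qquad|F(Y_t)|\ge C_0^{-k}\mu(y,r).$$

All the lower bounds come from one comparison.

**Lemma 7.5.** *Let $g\ge0$ be such that, with $b=0$, both $\sigma=\sigma_0\mathrm{Id}$ and $\sigma=(\sigma_0^2+g)^{1/2}\mathrm{Id}$ are admissible. Let $K\subset\mathbb R^d$ be closed, and let $q=\mathbb P(\sigma_0W_t\in K\text{ for all }t\le1)$ satisfy $q^N\ge1/n$. Suppose that on the $n^{-1/4}$-neighbourhood of $K$, $g$ coincides with a function $\widetilde g\ge0$ whose supremum and Lipschitz constant on $\mathbb R^d$ are at most $n^{-1/2}\log^{-4}n$. Then, for large $n$,*
$$\mathcal R_{N,n}\ge q^N\|g\|^2/16 .$$

Lemmas 7.1 and 7.3–7.5 are proved in the appendix. For [E] and [A], the admissibility condition of Lemma 7.5 holds for large $n$ as soon as three quantities tend to zero: the supremum of $g$, its Lipschitz constant, and the $\ell^2$ norm of the coordinates of $g_{|I}$.

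### 7.2 Proofs of Section 3

**Proof of Proposition 3.1.** Take a small smooth $g\ge0$, not identically zero, with support in $(A/2,A)$. Apply Lemma 7.5 with $K=[-A/4,A/4]$ and $\widetilde g=0$. Here $q>0$ and $\|g\|>0$ are constants. ∎

**Proof of Theorem 3.2.** Put $c_*=N\pi^2\sigma_0^2/2$, so that
$$A^2\tau^{2(1-\theta)}(16\theta/c_*)^\theta=(N_*/N)^\theta. \tag{7}$$
For $\rho>0$, let $u_k=n^{-1/2}(4/\rho)^k$. Since $2\beta(1-\theta)=\theta$,
$$u_k^{2\theta}w_k^{2(1-\theta)}=n^{-\theta}\tau^{2(1-\theta)k}\Big(\frac{(16/\rho^2)^k}{k!}\Big)^\theta. \tag{8}$$

*Upper bound.* Let $\rho_\pm=(\log\log n)^{\pm1}/\sqrt{\log n}$ and $\rho=\min(|J|,\rho_+)$. If $|J|<A$, each path has range of length at most $|J|$. By Lemma 7.3 and independence, $\mathbb P(|J|<\rho_-)\le n^{-2}$, and $\mathbb Ee^{c/|J|^2}$ is bounded for each fixed $c<c_*$. Therefore
$$\mathbb Ee^{c/\rho^2}\le e^{c/\rho_+^2}+C=e^{o(k_n)}. \tag{9}$$

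Work on $\Xi_n\cap\{\rho\ge\rho_-\}$, and let $k$ be the least integer with $u_k\ge w_k$. We have $\log(1/\rho)\sim\frac12\log\log n$ uniformly, so $k\sim k_n$ uniformly. By minimality, $1\le u_k/w_k\le\Pi_n$. Thus (6) gives
$$\|\widehat a-h\|_\infty^2\le\Pi_n\kappa'^{\,2k}u_k^{2\theta}w_k^{2(1-\theta)}.$$
Insert (8), and use $x^k/k!\le e^x$ with $x=c/(\theta\rho^2)$. This yields
$$\|\widehat a-h\|_\infty^2\le\Pi_n\,n^{-\theta}\big(\kappa'^{\,2}\tau^{2(1-\theta)}(16\theta/c)^\theta\big)^k\,e^{c/\rho^2}.$$
Take expectations using (9), $k\sim k_n$ and $\Pi_n=e^{o(k_n)}$. Letting $c\uparrow c_*$ and $\eta\downarrow0$ gives the upper bound, by (7).

*Lower bound.* For even $k\ge2$, define $\rho$ by $\rho^2=c_*/(\theta k)$, and put $r=\rho/2$. Let $k$ be the least even integer for which $u_k\ge w_k$ with this choice of $\rho$. Again $k\sim k_n$ and $1\le u_k/w_k\le\Pi_n$.

Let $T$ be the square of the monic Chebyshev polynomial of degree $k/2$ for $[-r,r]$. By the symmetry of its zeros $x_i\in[-r,r]$,
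$$T(x)=\prod_{i\le k/2}(x^2-x_i^2)\ge0,\qquad\max_{[-r,r]}T=4(\rho/4)^k .$$
The absolute values of the coefficients of $T$ sum to at most $(1+r^2)^{k/2}\le C$.

Set $g=w_kT/\log^8n$ on $I$, extended by constants outside $I$. Since $w_k/w_l\le w_{k-l}\le C$ for $l\le k$, the coordinates of $g$ tend to zero in $\ell^2$. Its supremum and Lipschitz constant are at most $Ckw_k(1+A)^k$, which also tends to zero.

On $[-r,r]$ we have $g\le4n^{-1/2}\log^{-8}n$. By Markov's inequality, $|g'|$ is at most $k^2/r$ times this bound there. So Lemma 7.5 applies, with $K=[-r+n^{-1/4},r-n^{-1/4}]$ and with $\widetilde g$ the extension by constants of $g_{|[-r,r]}$. We have
$$q^N=e^{-(1+o(1))c_*/\rho^2}=e^{-\theta k+o(k)},\qquad\|g\|^2\ge w_k^2(A-o(1))^{2k},$$
where the second bound uses $T(x)\ge(x^2-r^2)^{k/2}$ for $|x|\ge r$. Finally, (8) and Stirling's formula give
$$w_k^2\ge u_k^{2\theta}w_k^{2(1-\theta)}/\Pi_n=n^{-\theta}\big(\tau^{2(1-\theta)}(16\theta/c_*)^\theta\big)^ke^{\theta k+o(k)}.$$
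The factors $e^{\pm\theta k}$ cancel, and (7) concludes the proof. ∎

Corollary 3.3 follows because $k_n\to\infty$.

### 7.3 Proofs of Section 4

**Proof of Theorem 4.1.** Put $\beta=0$ in case [A], and set
$$K_n=\frac{\log n}{2\beta\log\log n+D\ell_n}.$$
Since $\ell_n\to\infty$ and $\ell_n\le\log\log n$, we have $K_n=o(\log n)$, $\log K_n\sim\log\log n$ and $\Pi_n=e^{o(K_n)}$. We must show that $-\log\mathcal R_{N,n}$ is equivalent to $2\beta K_n\log\log n$ for [E], and to $2K_n\log(1/\kappa)$ for [A].

*Upper bound.* We claim that, with probability $1-O(n^{-2})$, for all $1\le k\le\log n$,
$$\|\widehat a-h\|_\infty\le n^{-1/2+o(1)}\big(Ce^{D\ell_n/2}\big)^k+\Pi_nw_k\kappa'^{\,k}. \tag{10}$$

For $d=1$, take $\rho=c\,e^{-\ell_n/2}$ with $c$ small. Lemma 7.3 gives $\mathbb P(|\psi(J)|<\rho)\le n^{-2}$, so (10) follows from (6).

For $d\ge2$, take $r=\eta e^{-\ell_n}/4$. The probability that the conclusion of Lemma 7.4 fails for all $N$ paths is at most $2^{-N\lfloor\eta/r\rfloor}\le n^{-2}$. Work on $\Xi_n$ with a path for which it holds. Let $y$ be the point it provides, and put $\mu=\mu(y,r)$. We first show that
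$$\mu\le n^{-1/2+o(1)}. \tag{11}$$

We may assume $\mu\ge1/n$. By (3), $\|F\|_{y,1/4}\le\|F\|_{0,1/2}\le\Pi_n$, so $t_j(y)r^j\le\Pi_n(4r)^j$. Hence the index of $F$ at $(y,r)$ is at most
$$k_0=\frac{2\log n}{\log(1/(4r))}=o(\log n).$$
Lemma 7.4 gives a time $t$ with $|Y_t-y|\le r/4$ and $|F(Y_t)|\ge C_0^{-k_0}\mu$.

On the cube of centre $y$ and radius $r/2$, the Lipschitz constant of $F$ is at most $\sum_jj\,t_j(y)(r/2)^{j-1}\le4\mu/r$. Thus $|F|\ge C_0^{-k_0}\mu/2$ within distance $rC_0^{-k_0}/8$ of $Y_t$. For small $\eta$, the preimage of this last cube lies in $I$ and contains a cube of centre $X_t$ and radius $n^{-o(1)}$. Now (3) and (5) give (11).

Next, $\|\widehat a-h\|_\infty\le\|F\|_{y,\kappa+\eta}$. In the sum defining this norm, the terms with $j<k$ contribute at most $k\mu((\kappa+\eta)/r)^k$. The other terms depend only on $F_{\ge k}$, so they contribute at most $\|F_{\ge k}\|_{0,\kappa'}$. By (4) and (11), this proves (10).

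For [E], take $k=\lceil K_n\rceil$. Both terms in (10) are then $n^{o(1)}\exp(-\beta K_n\log\log n)$, as required.

For [A], take $k=\lceil(1-\delta)K_n\rceil$ with $\delta\in(0,1)$. The first term is $n^{-\delta/2+o(1)}$, and is negligible against the second, which is $\kappa'^{\,(1-\delta+o(1))K_n}$. Let $\delta,\eta\downarrow0$.

*Lower bound.* Let $r=(\ell_n^2e^{-\ell_n})^{D/2}$. Fix $\delta>0$, and let $k\sim(1+\delta)K_n$ be even. Define
$$g(x)=\frac{w_k}{\log^2n}\,\psi(\bar x_1)^k\,\chi(x),$$
where $\bar x_1$ is the projection of $x_1$ onto $[-A,A]$. Here $\chi=1$ if $d=1$, and $\chi(x)=\min\{1,(A+1-x_2)_+\}$ if $d\ge2$. The three quantities listed after Lemma 7.5 tend to zero.

Define $\widetilde g$ in the same way, using the projection onto $[-r,r]$. Its supremum and Lipschitz constant are at most
$$Ckw_k(Cr)^{k-1}=n^{-(1+\delta)/2+o(1)}.$$

For $d=1$, take $K=[-r/2,r/2]$, so that $q\ge e^{-C/r^2}$. For $d\ge2$, take
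$$K=\{|x_1|\le r/2\}\cup\{x_2\ge A+2\}.$$
The process $\sigma_0W$ stays in this set if the following three events occur.

- Its first coordinate stays in $[-r/2,r/2]$ until time $r$. This has probability at least $e^{-C/r}$.
- Its second coordinate exceeds $A+3$ at time $r$. This is independent of the first event and has probability at least $e^{-C/r}$.
- Its second coordinate stays above $A+2$ afterwards. This has conditional probability at least $c$.

In every dimension, $g=\widetilde g$ on the $n^{-1/4}$-neighbourhood of $K$, and
$$q^N\ge\exp(-CNr^{-2/D})=\exp(-C\log n/\ell_n^2).$$
This factor is $n^{-o(1)}$, and in case [A] it is $e^{-o(K_n)}$. Moreover $\|g\|^2\ge w_k^2(\kappa-\eta)^{2k}/\Pi_n$. Apply Lemma 7.5 and let $\delta,\eta\downarrow0$. ∎

**Proof of Theorem 4.2.** We use three standard facts of potential theory: the two-constants theorem, the Riesz representation and the principle of descent (see Saff and Totik, 1997).

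*Upper bound.* Let $[-M_-,M_+]$ be the union of the ranges of the paths. Replace $M_\pm$ by $\infty$ when it is at least $A$. Each path is a Brownian motion run for a time at least $\sigma_0^2$. Hence all the paths stay in $(-u,v)$ with probability at most $e^{-NH(u,v)}$.

Choose $\delta_0\in(0,A)$ with $\lambda H(\delta_0,\infty)>2$. The event $\min(M_-,M_+)<\delta_0$ is then negligible. Divide $[\delta_0,A)$ into finitely many cells $[u,u^+)$, and add the cell $\{\infty\}$, for which $u=u^+=\infty$. The event that $M_-$ and $M_+$ fall in the cells of $u$ and $v$ has probability at most $e^{-NH(u^+,v^+)}$.

On the intersection of this event with $\Xi_n$, Lemma 7.2 gives $|F\circ\psi|\le\Pi_nn^{-1/2}$ on $J_{u,v}$. By (3), $|F\circ\psi|\le\Pi_n$ on $\Omega$. The two-constants theorem yields $\|\widehat a-h\|_\infty^2\le\Pi_nn^{-\omega(u,v)}$. Sum over the cells, and then refine them. Since $H$ is uniformly continuous on $([\delta_0,A]\cup\{\infty\})^2$, the risk is at most $n^{-e(\lambda)+o(1)}$.

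*Lower bound.* Lemma 7.5 with constant $g$ and $K=\mathbb R$ gives $\mathcal R_{N,n}\ge n^{-1-o(1)}$. It remains to treat pairs $(u,v)$ with $\lambda H(u,v)+\omega(u,v)<1$.

For $x\in J_{u,v}$, put
$$B_x(z)=\frac{\psi(z)-\psi(x)}{1-\psi(x)\psi(z)}.$$
The function $\omega_{u,v}$ is the Green potential $\int\log(1/|B_x|)\,\nu(dx)$ of a finite measure $\nu$ on $J_{u,v}$. Fix a small $\delta>0$ and set $t=\log n/(4(1-2\delta))$. Choose finitely many points $x_i\in J_{u,v}$, depending on $n$, such that $t^{-1}\sum_i\delta_{x_i}\to\nu$ weakly. Put $B=\prod_iB_{x_i}$.

Then $t^{-1}\log(1/|B|)\to\omega_{u,v}$ locally uniformly off $J_{u,v}$. Take a compact complex neighbourhood of $J_{u,v}$ on which $\omega_{u,v}\ge1-\delta$. By the principle of descent, $t^{-1}\log(1/|B|)\ge1-2\delta$ on it for large $n$. This means that $|B|^2\le n^{-1/2}$ there.

Let $g=B^2/\log^5n$ on $I$, extended by constants. Since $B$ is real on $I$ and $|B|\le1$ on $\Omega$, Parseval's identity and Cauchy's estimate give admissibility. Cauchy's estimate also gives $g+|g'|\le Cn^{-1/2}\log^{-5}n$ on $J_{u,v}$.

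Lemma 7.5 therefore applies with $K=[-u+n^{-1/4},v-n^{-1/4}]$ and with $\widetilde g$ the extension by constants of $g_{|J_{u,v}}$. Here $q^N=n^{-\lambda H(u,v)+o(1)}$. The minimum of $\omega_{u,v}$ on $I$ is attained off $J_{u,v}$. Integrating near this point gives
$$\|g\|^2\ge n^{-(\omega(u,v)+\delta)/(1-2\delta)}/\Pi_n .$$
Let $\delta\downarrow0$ and optimize over $(u,v)$. ∎

### 7.4 Proof of Section 5

**Proof of Theorem 5.1.** Let $\mathcal S^{(j)}$ be the constraint set of $\widehat a_j$. These sets decrease with $j$. Fix $\beta'\in(\beta_0,\beta)$, and let $j_*$ be the least index with $\beta_{j_*}\ge\beta'$. For large $n$ we have $\beta_{j_*}\le(\beta+\beta')/2$. Since $\tau^k(k!)^{-(\beta-\beta')/2}$ is bounded, the Taylor polynomial $h$ of $a$ of degree $p$ belongs to $\mathcal S^{(j_*)}$.

Apply Lemma 7.1 to $\mathcal S^{(0)}$. With the definition of $\widehat\jmath$, it gives on $\Xi_n$
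$$\tfrac12\|\widehat a_{\widehat\jmath}-h\|_{n,N}^2\le\big(2(\widehat\jmath-j_*)+1\big)v_n .$$
Hence $\widehat\jmath\ge j_*$, and (3) holds on $\Xi_n$ with the weights $w_l=(l!)^{-\beta'}$. Off $\Xi_n$ the error is at most $\Pi_n$, because $\widehat a_{\widehat\jmath}\in\mathcal S^{(0)}$.

The proof of Theorem 4.1 now gives its upper bound with $\beta'$ in place of $\beta$. The exponent is continuous in $\beta$, uniformly in $\ell_n/\log\log n\in[0,1]$. Let $\beta'\uparrow\beta$. ∎

## References

- Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.
- Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli* 24.
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Ella-Mintsa, E. (2024). Nonparametric estimation of the diffusion coefficient from i.i.d. S.D.E. paths. *Stat. Inference Stoch. Process.* 27. arXiv:2307.03960.
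- Ella-Mintsa, E. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.
- Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30.
- Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli* 5.
- Ibragimov, I. A. (2000). On the extrapolation of entire functions observed in a Gaussian white noise. *Ukrainian Math. J.* 52.
- Konakov, V., Kozhina, A. and Menozzi, S. (2017). Stability of densities for perturbed diffusions and Markov chains. *ESAIM Probab. Stat.* 21.
- Miller, K. (1970). Least squares methods for ill-posed problems with a prescribed bound. *SIAM J. Math. Anal.* 1.
- Moreau, J.-C. (1980). Lemmes de Schwarz en plusieurs variables et ensembles algébriques. *Lecture Notes in Math.* 822.
- Ribordy, M. (2026). Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.
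- Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

## Appendix

### Proof of Lemma 7.1

Each coordinate of the martingale part $M$ of $X$ is a Brownian motion run with a $\sigma_1^2$-Lipschitz clock. By Fernique's theorem, its $1/3$-Hölder norm has Gaussian tails. By Gronwall's lemma, the drift part is Lipschitz in time with constant $C(1+\sup|M|)$. So property 1 fails with probability at most $CNe^{-c\log^2n}\le n^{-2}$.

For a step started at $x\in I$, standard moment bounds give $|\mathbb E_xU-a(x)|\le Cn^{-1/2}$ and $\mathbb E_xU^2\le C$. The exponential martingale inequality gives $\mathbb P_x(|U|>B)\le n^{-10}$ for $B=C\log n$ with $C$ large.

Order the steps path by path. For those that start in $I$, let $\xi$ be $U\mathbf 1_{|U|\le B}$ minus its conditional expectation given the past. Outside an event of probability $n^{-2}$, all these steps satisfy
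$$U-h(X)=\xi+e,\qquad|e|\le Cn^{-1/2}.$$

For a fixed function $f$ and $s>0$, Hoeffding's lemma shows that $\exp\big(s\sum f(X)\xi-\frac12s^2B^2\sum f^2(X)\big)$ is a supermartingale. Take $s=1/(8B^2)$. With probability at least $1-e^{-u}$,
$$\langle f,\xi\rangle_{n,N}\le\tfrac1{16}\|f\|_{n,N}^2+8B^2u/(Nn).$$

The set $\mathcal S_{m,L}-h$ has a $1/n$-net for $\|\cdot\|_\infty$ of cardinality at most $e^{Cm\log n}$. A union bound shows that, with probability at least $1-n^{-2}$, for all $g\in\mathcal S_{m,L}$,
$$\langle g-h,\xi\rangle_{n,N}\le\tfrac18\|g-h\|_{n,N}^2+Cm\log^3n/n .$$
Also $2\langle g-h,e\rangle_{n,N}\le\frac14\|g-h\|_{n,N}^2+C/n$. Property 2 follows from the identity
$$\gamma_{n,N}(g)-\gamma_{n,N}(h)=\|g-h\|_{n,N}^2-2\langle g-h,\xi+e\rangle_{n,N}.\qquad∎$$

### Proof of Lemma 7.3

Fix $\delta\in(0,1)$. A path with range of length at most $\rho$ stays in one of $O(1/\delta)$ deterministic intervals of length $\rho'=(1+\delta)\rho$.

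If $b=0$, the path is a Brownian motion run for a time at least $\sigma_0^2$. It stays in a given such interval with probability at most $C\exp(-\pi^2\sigma_0^2/(2\rho'^2))$.

In general, the event does not depend on $b$ outside $[-1,1]$, so we may take $b$ bounded. The Girsanov density with respect to the driftless law then has bounded moments of every order. By Hölder's inequality, the previous bound remains valid after being raised to the power $1-\delta$ and multiplied by a constant. Let $\rho\to0$ and then $\delta\to0$. ∎

### Proof of Lemma 7.4

The maximal term $\mu$ and its index are borrowed from Wiman–Valiron theory. Step 1 is a quantitative form of a classical fact: a nonzero polynomial of degree $K$ cannot vanish to order greater than $Kd/(d+1)$ at all the vertices of a simplex. Such multiplicity bounds underlie Schwarz lemmas in several variables (Moreau, 1980).

**Step 1: one simplex.** Let $Q\ge2$. Call a matrix $V$ *$Q$-regular* if $\|V\|_{\rm op}\le Q$ and $\|V^{-1}\|_{\rm op}\le Q$. Let $z_1,\dots,z_d$ be its columns, and put $z_0=0$. We claim that there is $C_1=C_1(d)\ge1$ with the following property. If $P$ has degree at most $K$, with $K\ge1$, and $\|P\|_{0,1}\ge1$, then
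$$t_j^P(z_i)\ge Q^{-C_1K}\quad\text{for some }i\text{ and some }j\le Kd/(d+1). \tag{12}$$

Composition with $V$ changes $\|P\|_{0,1}$ and each $t_j^P$ by a factor between $Q^{-K}$ and $Q^K$. So it suffices to treat $V=\mathrm{Id}$.

Put $S=u_0+\dots+u_d$, and consider the homogeneous polynomial
$$P^*(u)=S^KP(u_1/S,\dots,u_d/S)=\sum_{|\gamma|=K}p_\gamma u^\gamma .$$
We recover $P$ by substituting $u_0=1-u_1-\dots-u_d$. There are at most $(d+1)^K$ indices $\gamma$, so one of them satisfies $|p_\gamma|\ge(d+1)^{-2K}$. Choose $i$ with $\gamma_i\ge K/(d+1)$.

Let $P_j$ be the homogeneous Taylor terms of $P$ at $z_i$. Then
$$P^*(u)=\sum_jS^{K-j}P_j\Big(\sum_{l\ne i}u_l(z_l-z_i)\Big).$$
Only the terms with $j\le K-\gamma_i$ can contain $u^\gamma$. The coefficients of the $j$-th term have $\ell^1$ norm at most $(d+1)^Kt_j^P(z_i)$. So one of these $t_j^P(z_i)$ is at least $(K+1)^{-1}(d+1)^{-3K}$, which proves (12).

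**Step 2: reduction of the index.** Set
$$\delta=\frac1{4d+2},\qquad\vartheta=\frac{2d+1}{2d+2},\qquad\zeta=\zeta(Q)=Q^{-2(C_1+6)/\delta}.$$
Let $V$ be $Q$-regular, and let $F\ne0$ have index at most $k$ at $(y,r)$, with $k\ge1$. We claim that one of the points $y_i=y+\zeta rz_i$ satisfies
$$F\text{ has index at most }\vartheta k\text{ at }(y_i,\zeta^2r),\qquad\mu(y_i,\zeta^2r)\ge\zeta^{3k}\mu(y,r). \tag{13}$$

The hypothesis gives $\mu(y,\zeta r)\ge\zeta^k\mu(y,r)$. Let $G(z)=F(y+\zeta rz)/\mu(y,\zeta r)$. Then $t_j^G(0)\le\min(1,\zeta^{j-k})$ for all $j$, and $t_j^G(0)=1$ for some $j\le k$.

Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $K=\lfloor(1+\delta)k\rfloor$. Note that $1\le K\le2k$ and $\|P\|_{0,1}\ge1$. For $j>K$ we have $j-k\ge\delta j/2$. Therefore
$$\|G-P\|_{0,2Q}\le\sum_{j>K}(2Q\zeta^{\delta/2})^j\le\tfrac12Q^{-C_1K},$$
$$\|G\|_{0,2Q}\le(K+1)(2Q)^K+1\le Q^{4K}.$$

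Since $|z_i|+1\le2Q$, both bounds also hold for $\|\cdot\|_{z_i,1}$. With $i$ and $j$ given by (12), we obtain
$$t_j^G(z_i)\ge\tfrac12Q^{-C_1K},\qquad t_{j'}^G(z_i)\le Q^{4K}\ \text{ for all }j'.$$
Moreover $\zeta^{\delta k}\le Q^{-(C_1+6)K}$. Hence $t_{j'}^G(z_i)\zeta^{j'}<t_j^G(z_i)\zeta^j$ whenever $j'>j+\delta k$. So the index of $F$ at $(y_i,\zeta^2r)$ is at most $j+\delta k\le\vartheta k$. Finally,
$$\mu(y_i,\zeta^2r)\ge\tfrac12Q^{-C_1K}\zeta^j\mu(y,\zeta r)\ge\zeta^{3k}\mu(y,r).$$
This proves (13).

**Step 3: a tree of simplices on the path.** Let $Q_0$ be a large constant. For $l\ge0$, set
$$Q_l=Q_0^{l+1},\qquad\zeta_l=\zeta(Q_l),\qquad r_0=r,\qquad s_l=\zeta_lr_l,\qquad r_{l+1}=\zeta_l^2r_l .$$
Put $T=d\sum_ls_l^2$. For large $Q_0$, we have $T\le2d\zeta_0^2r^2\le r^2$.

Let $S\le1-T$ be a stopping time with $|Y_S|\le1$. Define sets of times by $\mathcal T_0=\{S\}$ and $\mathcal T_{l+1}=\mathcal T_l+s_l^2\{0,\dots,d\}$. For $t\in\mathcal T_l$, let $V_{l,t}$ be the matrix with columns $(Y_{t+is_l^2}-Y_t)/s_l$, $1\le i\le d$. Call $S$ *successful* if every $V_{l,t}$ is $Q_l$-regular and $|Y-Y_S|<r/4$ on $[S,S+T]$.

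We show that $S$ is successful with conditional probability at least $1/2$, given the past up to $S$. By Itô's formula, $Y$ has a drift of linear growth and a Lipschitz diffusion coefficient $\sigma^Y$, which is bounded together with its inverse. Hence
$$V_{l,t}=\sigma^Y(Y_t)Z+E,\qquad\mathbb E\|E\|_{\rm op}\le Cs_l\le CQ_l^{-2},$$
where $Z$ is distributed as the matrix with columns $W_1,\dots,W_d$.

The matrix $Z$ is a standard Gaussian matrix times a fixed invertible one. In a standard Gaussian matrix, the distance from a column to the span of the others is distributed as $|\mathcal N(0,1)|$. It follows that $\mathbb P(\|Z\|_{\rm op}+\|Z^{-1}\|_{\rm op}>u)\le C/u$.

If $\sigma^Y(Y_t)Z$ is $(Q_l/2)$-regular and $\|E\|_{\rm op}\le1/Q_l$, then $V_{l,t}$ is $Q_l$-regular. So each matrix fails with probability at most $C/Q_l$. The path leaves the cube of radius $r/4$ by time $S+T$ with probability at most $C\sqrt T/r\le C\zeta_0$. The total probability of failure is at most
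$$C\zeta_0+C\sum_l(d+1)^lQ_0^{-l-1},$$
which is at most $1/2$ for large $Q_0$.

Suppose that $S$ is successful and that $F$ has index at most $k$ at $(Y_S,r)$. Apply (13) repeatedly. After $l$ steps, $F$ has index at most $\vartheta^lk$ at $(Y_t,r_l)$ for some $t\in\mathcal T_l$. Stop as soon as $\vartheta^lk<1$. The maximal term is then the constant term, so
$$|F(Y_t)|\ge\mu(Y_S,r)\prod_{l\ge0}\zeta_l^{3\vartheta^lk}=C_0^{-k}\mu(Y_S,r).$$
The constant $C_0$ is finite because $\sum_l(l+1)\vartheta^l<\infty$.

**Step 4: repeated attempts.** Let $S_0=0$. Let $S_{i+1}$ be the smaller of $S_i+T$ and the first time after $S_i$ at which $|Y-Y_{S_i}|=r/4$. For $i<\lfloor\eta/r\rfloor$, we have $S_i+T\le1$ and $|Y_{S_i}|\le\eta/4$. The success of $S_i$ is decided by time $S_{i+1}$. So all these attempts fail with probability at most $2^{-\lfloor\eta/r\rfloor}$. Take $y=Y_{S_i}$ for a successful one. ∎

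### Proof of Lemma 7.5

By scaling we may take $\sigma_0=1$, with the supremum and Lipschitz constant of $\widetilde g$ at most $\varepsilon=Cn^{-1/2}\log^{-4}n$. Let $\mathbb P_0$, $\mathbb P_1$ and $\widetilde{\mathbb P}$ be the laws of the sample for the perturbations $0$, $g$ and $\widetilde g$.

*Transition densities.* Let $\varphi_t$ be the density of $\mathcal N(0,t\,\mathrm{Id})$, and set
$$Z(t,x,y)=\varphi_{(1+\widetilde g(y))t}(y-x),\qquad\Phi(t,x,y)=\tfrac12\big(\widetilde g(x)-\widetilde g(y)\big)\Delta_xZ(t,x,y).$$
For bounded, uniformly elliptic Hölder coefficients, the transition density is given by the parametrix series $\widetilde p=\sum_{j\ge0}Z\otimes\Phi^{\otimes j}$, where $\otimes$ is convolution in time and space. See Konakov, Kozhina and Menozzi (2017), whose stability argument we follow while keeping track of the Gaussian variance.

Put $\delta=1/\log n$. For $v\in[1,1+\delta/2]$, we have $\varphi_{vt}(z)\le C\varphi_{(1+\delta)t}(z)e^{-c\delta|z|^2/t}$. With all Gaussian densities evaluated at $y-x$, it follows that
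$$Z\le C\varphi_{(1+\delta)t},\qquad|Z-\varphi_t|\le C\varepsilon\delta^{-1}\varphi_{(1+\delta)t},\qquad|\Phi|\le C\varepsilon\delta^{-3/2}t^{-1/2}\varphi_{(1+\delta)t}.$$
By the semigroup property, the $j$-th term of the series is at most $C(C\varepsilon\delta^{-3/2})^j\varphi_{(1+\delta)t}$ for $t\le1$. Hence
$$|\widetilde p-\varphi_t|\le C\varepsilon\delta^{-3/2}\varphi_{(1+\delta)t}. \tag{14}$$

*Likelihood ratio.* Call an increment $z$ *short* if $n|z|^2\le C_2\log n$. Choose $C_2$ so that, under both $\mathbb P_0$ and $\widetilde{\mathbb P}$, an increment fails to be short with conditional probability at most $n^{-6}$.

For each step, let $\xi=\widetilde p/\varphi_{1/n}-1$ if the increment is short, and $\xi=0$ otherwise. By (14), $|\xi|\le C\varepsilon\log^{3/2}n$. Under $\mathbb P_0$, the conditional mean of $\xi$ is $O(n^{-6})$. Since $Nn\varepsilon^2\log^3n\le C\log^{-3}n$, we have $\sum\xi^2=o(1)$, and Azuma's inequality gives
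$$\mathbb P_0\Big(\sum\xi<-\tfrac14\Big)\le e^{-c\log^3n}.$$
Using $\log(1+\xi)\ge\xi-\xi^2$, we conclude that $d\widetilde{\mathbb P}/d\mathbb P_0\ge1/2$ with $\mathbb P_0$-probability at least $1-n^{-2}$.

*Testing.* Let $\mathcal E$ be the event that this ratio is at least $1/2$ and that all observations lie in $K$. Then $\mathbb P_0(\mathcal E)\ge q^N-n^{-2}$.

Drive the equations for $g$ and $\widetilde g$ by the same Brownian motions. The solutions coincide until they leave the $n^{-1/4}$-neighbourhood of $K$. The paths for $\widetilde g$ satisfy property 1 of Lemma 7.1 with probability at least $1-n^{-2}$. In that case they cannot leave this neighbourhood if all their observations lie in $K$. So every sample event $\mathcal F\subset\mathcal E$ satisfies
$$\mathbb P_1(\mathcal F)\ge\widetilde{\mathbb P}(\mathcal F)-n^{-2}\ge\tfrac12\mathbb P_0(\mathcal F)-n^{-2}.$$

Return to the original scale. Given an estimator, let $\mathcal G=\{\|\widehat a-\sigma_0^2\mathrm{Id}\|\ge\|g\|/2\}$. The error is at least $\|g\|/2$ on $\mathcal G$ under $\mathbb P_0$, and on $\mathcal G^c$ under $\mathbb P_1$. Finally,
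$$\mathbb P_0(\mathcal G)+2\mathbb P_1(\mathcal G^c)\ge\mathbb P_0(\mathcal E)-2n^{-2}\ge\tfrac34q^N .$$
One of the two probabilities is therefore at least $q^N/4$, which proves the lemma. ∎
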